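\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}

\title{Characterizing modular latent factor models by expanding a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent factor model is \emph{modular} when its factors are independent and each observed variable has one factor as its only parent.
Ver Steeg, Harutyunyan, Moyer and Galstyan showed that Gaussian modular models are characterized by the vanishing of certain total correlations.
Their proof uses d-separation in one direction, and in the other it passes from densities to conditional covariances and back.
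We give a simpler proof in which both directions are read off the cross terms of a single square.
It needs only Bayes' rule and the form of the Gaussian density.
Because the distribution of the factors drops out, the same idea extends the characterization to arbitrary factors, nonlinear dependence, and observations from one-parameter exponential families.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Finding groups of variables that share a hidden cause is a basic task in the analysis of high-dimensional data.
The task is combinatorial, so it helps to have numerical quantities that vanish exactly when a model has the desired group structure.
Ver Steeg et al.~\cite{corex} found such quantities for Gaussian distributions.
Their main theorem characterizes modular latent factor models by constraints on total correlation, and it motivates the linear CorEx method and its temporal extension~\cite{tcorex}.

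In this work we prove that theorem by looking at the posterior of the factors $Z$ given one observed variable $X_i$.
Independent factors can become coupled in this posterior only through the likelihood.
A Gaussian log-likelihood is, up to constants, the square $(x_i-b-\sum_j a_jz_j)^2$, and this square has no cross terms $z_jz_k$ exactly when at most one $a_j$ is nonzero.
That is the condition for $X_i$ to have a single parent.

The original proof is not long, and we know of no simpler one in the literature.
It does, however, treat the two directions with different tools, and it imports three results: the soundness of d-separation, the Gaussian conditional covariance formula, and the independence of uncorrelated Gaussians.
The present proof is one chain of equivalences and uses none of the three.
Its ingredients are classical and are credited in Sec.~\ref{sec:related}.
It also shows that much less than joint Gaussianity is needed.

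\section{Characterizing structured models}
\label{sec:models}
\textbf{Notation \quad}
As in~\cite{corex}, $X=(X_1,\ldots,X_p)$ is observed, $Z=(Z_1,\ldots,Z_m)$ is latent, and lowercase letters stand for their values.
The total correlation~\cite{watanabe} of $Z$ is $TC(Z)=D_{KL}\big(p(z)\,\|\,\prod_j p(z_j)\big)$, which equals $\sum_j H(Z_j)-H(Z)$ when the entropies are finite.
Conditional total correlations are averages over the conditioning variable.
A Kullback--Leibler divergence is non-negative and vanishes only between equal distributions~\cite{cover}.
Hence a (conditional) total correlation is non-negative and vanishes exactly under (conditional) independence.

\begin{definition}
\label{def:modular}
Following~\cite{corex}, we say that $p(x,z)$ is \emph{modular} if there are indices $\pi_1,\ldots,\pi_p\in\{1,\ldots,m\}$ for which $p(x,z)=\prod_i p(x_i|z_{\pi_i})\prod_j p(z_j)$.
\end{definition}

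The constraints that detect this structure are
\begin{equation}
\label{eq:constraints}
TC(X|Z)+TC(Z)=0 \qquad\text{and}\qquad TC(Z|X_i)=0 \ \text{ for } i=1,\ldots,p.
\end{equation}

\begin{theorem}[{\cite[Thm.~2.1]{corex}}]
\label{thm:main}
For jointly Gaussian $X$ and $Z$, modularity is equivalent to~\eqref{eq:constraints}.
\end{theorem}

The new proof is in Sec.~\ref{subsec:main} and relies on no other result of this paper.
Like the original, it works with a joint density.
Sec.~\ref{subsec:singular} shows that the statement also holds for Gaussians that have no density.
The authors of~\cite{corex} note that one implication needs no distributional assumption, and we recover this in one line in Sec.~\ref{subsec:forward}.

\begin{proposition}[\cite{corex}]
\label{prop:forward}
Every modular distribution satisfies~\eqref{eq:constraints}.
\end{proposition}

The only other theorem of~\cite{corex} is a supplementary lower bound on the number of samples needed to learn a modular structure.
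A shortened derivation of it is given in Sec.~\ref{sec:complexity}.

\section{Cross terms of the posterior}
\label{sec:cross}
Here we outline the argument and its extension, leaving the details to Sec.~\ref{sec:proofs}.
Call a function of $z$ \emph{additive} if it has the form $\sum_j f_j(z_j)$.
A positive density describes independent variables exactly when its logarithm is additive.
Both sides of Thm.~\ref{thm:main} make the factors independent, and then
\begin{equation*}
\log p(z|x_i)=\log p(x_i|z)+\text{an additive function of } z.
\end{equation*}
So $TC(Z|X_i)=0$ says that the log-likelihood is additive in $z$, whereas modularity says that it involves just one coordinate of $z$.
For the square of an affine function these two properties coincide.

The marginals $p(z_j)$ play no part in this reasoning, and the square matters only through its strict convexity.
Say that $X_i$ follows a \emph{one-parameter exponential family} given $Z$ if its conditional density with respect to some $\sigma$-finite measure $\nu$ is
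\begin{equation}
\label{eq:expfam}
p(x_i|z)=\exp\big(\theta(z)T(x_i)-A(\theta(z))\big),\qquad A(t)=\log\int e^{tT}\,d\nu .
\end{equation}
Here $T$ is real-valued and not $\nu$-almost everywhere constant, and $\theta$ is any measurable map into the interval where $A$ is finite.
All of $\nu$, $T$ and $\theta$ may depend on $i$.

\begin{theorem}
\label{thm:exp}
Let $Z$ have any distribution, and let each $X_i$ follow a one-parameter exponential family given $Z$.
Then modularity is equivalent to~\eqref{eq:constraints}.
\end{theorem}

We prove this in Sec.~\ref{subsec:exp}.
It covers $X_i=f_i(Z)+\eta_i$ with arbitrary measurable $f_i$ and non-degenerate Gaussian noise $\eta_i$ independent of $Z$, as well as logistic and Poisson observations.
The restriction to one parameter cannot be dropped, as a noisy version of the counterexample in~\cite{corex} shows.
Let $Z_1,Z_2$ be independent uniform signs and let $X_1$ take values $y\in\{\pm1\}^2$ with $p(y|z)\propto\exp(y_1z_1+y_2z_2)$.
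The log-likelihood is additive, yet $X_1$ has two parents.

\section{Related work}
\label{sec:related}
The closest work is the original proof~\cite[Sec.~A.2]{corex}.
It obtains one direction from d-separation.
For the converse, it writes $p(x_i|z)$ as a product of pairwise density ratios and uses the conditional covariance formula to get $\mathrm{Cov}[Z_j,X_i]\,\mathrm{Cov}[Z_k,X_i]=0$.
It then turns zero covariances into independences and substitutes these into the product.
The covariance step is an instance of weak, or singleton, transitivity of Gaussian distributions~\cite{pearl,sadeghi}.
Quoting that property would only move the calculation into the reference, and one would still have to pass from pairwise independences to the joint factorization.
Working with the coefficients $a_j$ removes this passage, since $a_j=0$ already says that $z_j$ is absent from $p(x_i|z)$.

It is known from the study of explaining away that independent causes stay independent given an effect exactly when the likelihood factorizes~\cite{agosta,wellman,shahar}.
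The Gaussian cross term is also familiar.
Summed over all children, it gives the moralization term in the precision matrix of a linear structural equation model~\cite{loh}, and it explains why factorized posteriors favor orthogonal loadings in linear variational autoencoders~\cite{lucas}.
In those sums different children can cancel.
With a single child nothing can cancel, and our contribution is to observe that this already proves Thm.~\ref{thm:main}.

For two causes and a binary effect, the substance of Thm.~\ref{thm:exp} is known~\cite{agosta,pearl,shahar}.
Jiang et al.~\cite{jiang} prove related transitivity results for exponential families under monotonicity assumptions.
We are not aware of an earlier statement of Thm.~\ref{thm:exp} in the present generality.

\section{Conclusion}
\label{sec:conclusion}
The characterization of Gaussian modular models reduces to the fact that the square of a linear form is free of cross terms only when the form involves at most one variable.
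This gives both directions at once, and replacing the square by a strictly convex log-partition function carries the result to nonlinear and non-Gaussian models.
Like the original theorem, these statements concern exact zeros of the constraints and give no guarantee for the optimization performed by linear CorEx.

{\small
\begin{thebibliography}{99}
\bibitem{agosta} J.~M. Agosta. ``Conditional inter-causally independent'' node distributions, a property of ``noisy-or'' models. In \emph{UAI}, 1991. arXiv:1303.5704.
\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{tcorex} H.~Harutyunyan, D.~Moyer, H.~Khachatrian, G.~Ver Steeg, and A.~Galstyan. Efficient covariance estimation from temporal data. arXiv:1905.13276, 2019.
\bibitem{jiang} Z.~Jiang, P.~Ding, and Z.~Geng. Qualitative evaluation of associations by the transitivity of the association signs. arXiv:1405.4258, 2014.
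\bibitem{loh} P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{JMLR}, 15, 2014. arXiv:1311.3492.
\bibitem{lucas} J.~Lucas, G.~Tucker, R.~Grosse, and M.~Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. In \emph{NeurIPS}, 2019. arXiv:1911.02469.
\bibitem{pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{sadeghi} K.~Sadeghi. Faithfulness of probability distributions and graphs. \emph{JMLR}, 18, 2017. arXiv:1701.08366.
\bibitem{shahar} D.~J. Shahar and E.~Shahar. A theorem at the core of colliding bias. \emph{International Journal of Biostatistics}, article 20160055, 2017.
\bibitem{corex} G.~Ver Steeg, H.~Harutyunyan, D.~Moyer, and A.~Galstyan. Fast structure learning with modular regularization. In \emph{NeurIPS}, 2019. arXiv:1706.03353.
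\bibitem{wang} W.~Wang, M.~J. Wainwright, and K.~Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. In \emph{ISIT}, 2010.
\bibitem{watanabe} S.~Watanabe. Information theoretical analysis of multivariate correlation. \emph{IBM Journal of Research and Development}, 4(1), 1960.
\bibitem{wellman} M.~P. Wellman and M.~Henrion. Explaining ``explaining away''. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 15(3), 1993.
\end{thebibliography}
}

\appendix
\clearpage
\begin{center}
\textbf{\large Supplementary material}
\end{center}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of theorem \ref{thm:main}}
\label{subsec:main}
\begin{theorem*}\textbf{\ref{thm:main} restated.}
For jointly Gaussian $X$ and $Z$, modularity is equivalent to~\eqref{eq:constraints}.
\end{theorem*}

\begin{proof}
Total correlation vanishes exactly under independence, so the first constraint says that
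\begin{equation}
\label{eq:factor}
p(x,z)=\prod_i p(x_i|z)\prod_j p(z_j).
\end{equation}
Modularity says that \eqref{eq:factor} holds and each $p(x_i|z)$ involves at most one $z_j$, as one sees by integrating out the other observed variables in Def.~\ref{def:modular}.
We may therefore assume \eqref{eq:factor} and fix $i$.

As a function of $x_i$, the density $p(x_i|z)$ is proportional to $p(x,z)$ with the other observed variables set to zero.
This is the exponential of a quadratic in $(x_i,z)$, so completing the square in $x_i$ gives $p(x_i|z)=\mathcal N\big(b+\sum_j a_jz_j,\ \sigma^2\big)$ for constants $b$, $a_j$ and $\sigma>0$.
By Bayes' rule,
\begin{equation*}
\log p(z|x_i)=c(x_i)+\sum_j\log p(z_j)-\frac{1}{2\sigma^2}\Big(x_i-b-\sum_j a_jz_j\Big)^2 .
\end{equation*}
The posterior factorizes exactly when this is a sum of functions of the individual $z_j$.
For every $x_i$, the only terms involving two coordinates of $z$ are the monomials $-a_ja_kz_jz_k/\sigma^2$ with $j<k$.
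Hence
\begin{equation*}
TC(Z|X_i)=0\iff a_ja_k=0\ \text{ for all } j<k\iff p(x_i|z)\text{ involves at most one } z_j.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of proposition \ref{prop:forward}}
\label{subsec:forward}
In this and the next two subsections, factorizations are read as products of conditional distributions, so no joint density is required.

\begin{proposition*}\textbf{\ref{prop:forward} restated.}
Every modular distribution satisfies~\eqref{eq:constraints}.
\end{proposition*}

\begin{proof}
Def.~\ref{def:modular} gives \eqref{eq:factor} and $p(x_i,z)=p(x_i,z_{\pi_i})\prod_{j\ne\pi_i}p(z_j)$, so $p(z|x_i)=p(z_{\pi_i}|x_i)\prod_{j\ne\pi_i}p(z_j)$.
\end{proof}

\subsection{Proof of theorem \ref{thm:exp}}
\label{subsec:exp}
\begin{theorem*}\textbf{\ref{thm:exp} restated.}
Let $Z$ have any distribution, and let each $X_i$ follow a one-parameter exponential family given $Z$.
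Then modularity is equivalent to~\eqref{eq:constraints}.
\end{theorem*}

\begin{proof}
One direction is Prop.~\ref{prop:forward}.
For the other, assume \eqref{eq:constraints}, so that \eqref{eq:factor} holds, and fix $i$.
We must show that $\theta$ in \eqref{eq:expfam} involves at most one coordinate.
Functions of $z$ are identified when they agree almost surely.

The likelihood is positive, so the law of $X_i$ has the same null sets as $\nu$.
Thus for $\nu$-almost every $x_i$ the posterior is a product measure, with positive density $p(x_i|z)/p(x_i)$ relative to the product prior.
This density is the product of the marginal densities, so $\theta(z)T(x_i)-A(\theta(z))$ is additive.
Choose two such $x_i$ with different values of $T$.
Subtracting shows that $\theta$ is additive, say $\theta(z)=\sum_j\theta_j(z_j)$, and hence so is $A\circ\theta$.

Fix $j\neq k$, let $Z'$ be an independent copy of $Z$, and put
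\begin{equation*}
t=\theta(Z),\qquad u=\theta_j(Z_j')-\theta_j(Z_j),\qquad v=\theta_k(Z_k')-\theta_k(Z_k).
\end{equation*}
Replacing $Z_j$, $Z_k$, or both by their copies preserves the law of $Z$ and changes $t$ into $t+u$, $t+v$, or $t+u+v$.
Additivity of $A\circ\theta$ therefore gives, almost surely,
\begin{equation*}
A(t+v+u)-A(t+v)=A(t+u)-A(t).
\end{equation*}
Since $T$ is not constant, H\"older's inequality makes $A$ strictly convex, so $r\mapsto A(r+u)-A(r)$ is strictly monotone whenever $u\ne0$.
It follows that $uv=0$ almost surely.
As $u$ and $v$ are independent, one of them is almost surely zero, which means that $\theta_j$ or $\theta_k$ is constant.
This holds for every pair, so at most one $\theta_j$ is non-constant.
\end{proof}

\subsection{Gaussians without a density}
\label{subsec:singular}
Thm.~\ref{thm:main} remains true when the covariance matrix is singular.
By Prop.~\ref{prop:forward}, we need only assume \eqref{eq:constraints} and show that each $X_i$ has a single parent.
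Linear regression gives $X_i=b+\sum_j a_jZ_j+\eta$ with $\eta\sim\mathcal N(0,\sigma^2)$ independent of $Z$, where we take $a_j=0$ if $Z_j$ is constant.
If $\sigma>0$, then $X_i$ has the form \eqref{eq:expfam} and the argument of Sec.~\ref{subsec:exp} applies to this $i$.

If $\sigma=0$, suppose that $a_ja_k\ne0$ for some $j\neq k$.
Then $U=a_jZ_j$ and $V=\sum_{\ell\ne j}a_\ell Z_\ell$ are independent non-degenerate Gaussians, so $(U,X_i)=(U,b+U+V)$ has a density.
Given $X_i$, the variable $U$ is therefore non-constant, and $V=X_i-b-U$.
So $U$ and $V$ are conditionally dependent, contradicting $TC(Z|X_i)=0$.
Hence $X_i$ is a function of at most one factor. \qed

\section{Sample complexity lower bound}
\label{sec:complexity}
This section is independent of the rest of the paper.
We keep the Fano argument of~\cite{corex,wang}, but replace the averaging of covariance matrices over all structures by a count of eigenvalues.

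\begin{theorem}[{\cite[Thm.~C.1]{corex}}]
Let $X_i=Z_{\pi_i}+\eta_i$, where the factors and noises are independent centered Gaussians with variances $s\sigma^2$ and $\sigma^2>0$, and each factor has $p/m$ children.
Let $M=\frac{1}{m!}\binom{p}{p/m,\ldots,p/m}$ be the number of possible groupings.
If the grouping can be recovered from $n$ independent samples of $X$ with error probability at most $\epsilon$, then $nF\ge 2\big((1-\epsilon)\log M-\log 2\big)$, where
\begin{equation*}
F=(p-1)\log\Big(1+s\,\frac{1-1/m}{1-1/p}\Big)-(m-1)\log\Big(1+\frac{sp}{m}\Big).
\end{equation*}
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, put $t=sp/m$, and draw the grouping $G$ uniformly.
Given $G$, the covariance of $X$ is $I+tP_G$, where $P_G$ is the orthogonal projection onto the $m$-dimensional space of vectors that are constant on groups.
This space always contains the all-ones vector.
The component of $X$ along that vector is therefore independent of $(G,Y)$, where $Y\in\mathbb R^{p-1}$ is the orthogonal component.

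Given $G$, the covariance of $Y$ has $m-1$ eigenvalues equal to $1+t$ and $p-m$ equal to $1$.
Their mean is $\lambda=1+t\frac{m-1}{p-1}=1+s\frac{1-1/m}{1-1/p}$, so $\mathbb E\|Y\|^2=(p-1)\lambda$.
The centered isotropic Gaussian maximizes entropy for a given mean squared norm~\cite{cover}, and so
\begin{equation*}
I(G;X)=H(Y)-H(Y|G)\le\tfrac{p-1}{2}\log\lambda-\tfrac{m-1}{2}\log(1+t)=F/2 .
\end{equation*}
The samples are independent given $G$, so $I(G;X^{1:n})\le nF/2$.
Fano's inequality~\cite{cover}, in the form $I(G;X^{1:n})\ge(1-\epsilon)\log M-\log 2$, completes the proof.
\end{proof}

\end{document}
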